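# Contextual Bandits with Side-Observations and Changing Preferences: The Optimal Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits on a social network of $N$ users, where a recommendation also reveals how the recipient's neighbors would have responded, and where preferences change over time. With $S$ changes in $T$ rounds the regret grows as $\sqrt{ST}$. We show that its dependence on the network is governed by the *entropic domination number*
$$\chi_e(\mathcal G)=\min_{y\ge0}\ \sum_j y_j+\sum_i\exp\Big(-\sum_{j\in\mathcal N_i}y_j\Big).$$
For a fixed arm set, a fixed minimum gap and rare changes, the minimax regret on every graph is of order $\sqrt{\chi_eST}$, up to a factor $\sqrt{\log\log D}$, where $D$ is the maximum degree. Our bounds are instance-dependent, and they give the exact leading constant when exploration is widely shared. For example, on any $D$-regular network of like-minded users with $d$-dimensional arms, the optimal regret against $S$ adaptively timed shifts of taste is $(1+o(1))\sqrt{2(d-1)STN\log D/D}$ as $D\to\infty$.

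## 1 Introduction

Singh, Liu, Liu and Shroff (2020) model recommendation on a social network as $N$ linear bandits coupled by side-observations. They ask how far the network reduces the dependence of the regret on $N$. For fixed preferences, they replace $N\log T$ by $\chi\log T$, where $\chi$ is the domination number.

With fixed preferences this saving is limited. Every algorithm pays $\Omega(N)$ on some instance in the first round, so the network gains at most a factor of order $\log T$. When preferences can change, exploration never ends: an article that a user rejected may become her favorite, and this goes unnoticed unless someone near her is shown it. Sharing this burden can save a polynomial factor in $N$.

We determine the size of the saving. The answer is neither the domination number nor its fractional relaxation. On the complete graph both equal $1$, yet the optimal regret grows as $\sqrt{ST\log N}$.

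The reason is multiple testing. Suppose that shared exploration gives a user $x$ nats of evidence within the time in which a change must be caught. She will then appear to have changed with probability about $e^{-x}$, and each such false alarm needs a follow-up. Adding the two costs gives $\chi_e$. Our lower bound shows that adaptive sampling cannot improve on this balance, apart from a doubly logarithmic slack.

### 1.1 Related Work

*Learning with Side-Observations*: The model goes back to Mannor and Shamir (2011), and domination bounds to Buccapatnam et al. (2014). Singh et al. (2020) combine it with the asymptotic theory of linear bandits of Lattimore and Szepesvári (2017). They raise changing arm sets as a next step, whereas here the coefficients change. Soni et al. (2026) allow random availability with fixed rewards. Lu et al. (2021) treat changing rewards for a single learner with a feedback graph on arms, with gap-free bounds in the independence number.

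*Non-Stationary Bandits*: Garivier and Moulines (2011) show that switching forces regret of order $\sqrt T$ even when gaps are constant. Auer et al. (2019) and Wei and Luo (2021) attain $\tilde O(\sqrt{ST})$ without knowing $S$. Applied to each user separately, such algorithms give $\tilde O(\sqrt{N(S+N)T})$. Forced sampling with change detection is used by Liu et al. (2018), Besson et al. (2022) and Gerogiannis et al. (2026), and our algorithm belongs to this family. To our knowledge, neither the network dependence nor a leading constant was known.

*Quickest Detection*: We use the CUSUM statistic of Page (1954) and the worst-case timing of changes of Lorden (1971). Chan (2017) studies many streams, and Xu et al. (2021) study controlled sampling. Those works prescribe the false-alarm rate, while here the network determines it. Our lower bound uses mutual information as in Raz (1998) and Russo and Zou (2016).

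### 1.2 Our Contributions

1. We derive an instance-dependent lower bound from a convex program with an exponential penalty (Theorem 1). The main step shows that the actions of a low-regret algorithm carry too little information to react to most users' observations.
2. We give an algorithm with a finite-time bound for arbitrary sequences of changes (Theorem 2). One CUSUM per user and arm suffices, because its drift is proportional to the regret against that arm for every hidden change.
3. We show that the two bounds match, including the constant, under an explicit condition (Theorem 3), and evaluate them in terms of $\chi_e$ (Corollary 1).

## 2 Problem Setting

The network is an undirected graph $\mathcal G$ on $N$ users, with maximum degree $D$ and closed neighborhoods $\mathcal N_i\ni i$. The arms form a set $\mathcal U$ of $K\ge2$ nonzero vectors that span $\mathbb R^d$.

Fix $\Delta\in(0,1)$. Let $\Theta$ be the set of $\vartheta\in\mathbb R^d$ such that $|\langle u,\vartheta\rangle|\le1$ for all arms, and the best arm leads every other arm by at least $\Delta$. The learner knows $\mathcal G$, $\mathcal U$ and $\Delta$.

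In round $t$ an adversary, who sees past actions and observations, secretly selects $\theta(t)\in\Theta^N$. The learner selects an arm $U_j(t)$ for every user $j$ and observes
$$y_{(j,i)}(t)=\langle U_j(t),\theta_i(t)\rangle+\eta_{(j,i)}(t)\qquad\text{for all } i \text{ and all } j\in\mathcal N_i.$$
The noise variables are independent standard Gaussians. A *change* is a pair $(i,t)$ with $\theta_i(t)\ne\theta_i(t-1)$.

**Notation**: For $\theta\in\Theta^N$, the optimal arm of user $i$ is $u_i^\star$, and $\Delta_{i,u}=\langle u_i^\star-u,\theta_i\rangle$. The letter $C$ denotes constants that depend only on $\mathcal U$, $\Delta$ and an accuracy parameter $\epsilon$, and never on the graph. The symbol $O(\epsilon)$ hides absolute constants. In proofs we take $\epsilon$ small and rescale it at the end.

**Learning Algorithm and Regret**: An algorithm maps each history to a distribution over the next actions. Its dynamic regret is
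$$R(T)=\mathbb E\sum_{t\le T}\sum_i\max_{u\in\mathcal U}\langle u-U_i(t),\theta_i(t)\rangle .$$
To measure the difficulty of one instance, we consider adversaries that rarely leave it.

**Definition 1** (Excursions). Let $\ell=\lceil(T/S)^{2/3}\rceil$. An *excursion from $\theta$* replaces one user's coefficient by a fixed element of $\Theta$ for $\ell$ rounds, after at least $\ell$ rounds at $\theta$. Let $R^\star(\theta,S,T)$ be the minimax regret against adversaries that keep $\theta(t)=\theta$ outside at most $S$ excursions.

Changes are *rare* if
$$S\ge C\qquad\text{and}\qquad T/S\ge C(N\log T)^{33}.\tag{1}$$
We have not optimized the exponent.

### 2.1 Preliminaries

**Definition 2** (Separated instance). A vector $\vartheta$ is *separated* if its mean rewards lie in $[-1/5,1/5]$ and differ pairwise by at least $2\sqrt\Delta$. An instance $\theta$ is separated if every $\theta_i$ is.

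This condition only serves to keep the alternatives in the lower bound inside $\Theta$.

**Definition 3** (Domination numbers). Write $y(\mathcal N_i)=\sum_{j\in\mathcal N_i}y_j$. The fractional domination number $\chi_f$ is the minimum of $\sum_jy_j$ over $y\ge0$ with all $y(\mathcal N_i)\ge1$. The entropic domination number is
$$\chi_e=\min_{y\ge0}\sum_jy_j+\sum_ie^{-y(\mathcal N_i)}.$$

This objective is familiar from the probabilistic construction of dominating sets (Alon and Spencer, Chapter 1): select each $j$ with probability $1-e^{-y_j}$, then add all undominated nodes. That construction, and scaling a fractional dominating set, give
$$\chi\le\chi_e\le\chi_f\big(1+\log(N/\chi_f)\big).$$

**Lemma 1** (Kiefer and Wolfowitz, 1960). *A finite set spanning an $r$-dimensional space carries a distribution $\pi$ such that $z^\top\big(\sum_v\pi_vvv^\top\big)^{-1}z\le r$ for every $z$ in the set.*

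## 3 Lower Bounds

Fix $\theta\in\Theta^N$. Optimal play reveals $\theta_i$ for free on
$$F_i=\operatorname{span}\{u_j^\star:j\in\mathcal N_i\},$$
which leaves $r_i=d-\dim F_i$ hidden dimensions. For weights $w_{j,v}\ge0$ on the suboptimal pairs, define
$$\operatorname{cost}(w)=\sum_{j,v}w_{j,v}\Delta_{j,v},\qquad H_i(w)=\sum_{j\in\mathcal N_i}\sum_vw_{j,v}vv^\top,$$
$$x_i(w)=\inf\big\{\Delta_{i,u}\,\mu^\top H_i(w)\mu:\ u\in\mathcal U,\ \mu\perp F_i,\ \langle\mu,u\rangle=1\big\}.$$
The *level* $x_i$ is infinite if $r_i=0$. Otherwise it is an infimum of linear functions of $w$, so it is homogeneous, superadditive and upper semicontinuous. Consider the convex programs
$$m(\theta)=\min\{\operatorname{cost}(w):x_i(w)\ge1\text{ for all }i\},\tag{2}$$
$$\rho(\theta)=\min_w\ \operatorname{cost}(w)+\sum_ir_ie^{-x_i(w)}.\tag{3}$$
Let $w^\circ$ and $w^\star$ be their respective solutions. By Lemma 3 in the Appendix, $m\le\rho\le Nd$, and $m\ge\Delta/2$ unless $m=0$. For $m>0$, put $\Lambda=\log\log(16+N/m)$.

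**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C$ such that, for every graph, every separated $\theta$ with $m>0$, and all $S,T$ satisfying (1),*
$$R^\star(\theta,S,T)\ge(1-\epsilon)\sqrt{2\rho_-ST},\qquad \rho_-:=\max\{m/C,\ \rho-Cm\Lambda\}.$$
*Half of this bound holds even against sequences fixed in advance.*

*Proof.* Given a threshold $h$, let $n_0=\lceil\epsilon h\rceil$, $J=\lceil1/(\epsilon^2\Delta)\rceil$ and $n=Jn_0$. Consider a *slot* of $n$ rounds at $\theta$, following a fixed history.

Call a time in $\{0,\dots,n-1\}$ *exposed* if switching some user to some $\lambda\in\Theta$ at that time causes conditional expected regret greater than $h$ over the next $n$ rounds. By continuity it suffices to test countably many $\lambda$. Let $\zeta$ be the first exposed time, or $n$ if there is none. Let $q=\mathbb P(\zeta<n)$, and let $R_\zeta$ be the expected regret through round $\zeta$. Lemma 4 shows that, for $h\ge CN$,
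$$R_\zeta+hq\ge(1-O(\epsilon))\Big(\frac{n\rho_-}{2h}+hq\Big).\tag{4}$$

The adversary waits $\ell$ rounds and then proceeds in steps. With $s$ excursions and $t$ rounds left, it runs a slot with $h=\sqrt{\rho_-t/(2s)}$. If an exposed time occurs, it starts the corresponding excursion at once, and afterwards waits $\ell$ rounds. It stops when $s<\epsilon^2S$ or $t<\epsilon^2T$. By (1), every step has $h\ge CN$ and $n\le\ell$. The conditional expected regret of a step is therefore at least the left side of (4).

Let $V(s,t)=\sqrt{2\rho_-st}$, so that $\partial_sV=h$ and $\partial_tV=\rho_-/(2h)$. Let $\xi\in\{0,1\}$ indicate an excursion in the current step. The step lowers $s$ by $\xi$ and $t$ by at most $n+2\ell\xi$. By (1), both relative decreases are at most $\epsilon$, and $\rho_-\ell/h=2hs\ell/t\le\epsilon h$. Hence $V$ falls by at most
$$(1+O(\epsilon))\Big(\frac{n\rho_-}{2h}+h\xi\Big).$$
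Over all steps, $V$ falls from $V(S,T-\ell)$ to at most $\epsilon V(S,T)$. Summing (4) proves the first claim.

For fixed sequences, define exposure by the unconditional expected regret. The construction is then deterministic, and Lemma 4 gives (4) with $\rho_-/4$ in place of $\rho_-$. Repeating the argument with this value halves the bound. ∎

## 4 CUSUM based Algorithm

The input $h$ is the regret that the algorithm accepts for one change. Its other parameters are
$$b=\frac{\log(1/\epsilon)}{\Delta},\qquad \tau=\frac1{C_1N^2},\qquad L=\lceil C_2\tau^{-2}\log T\rceil,\qquad B=\Big\lceil\frac{8KNLh}{\epsilon}\Big\rceil,$$
and a level $x_0$. The constants $x_0,C_1,C_2$ are chosen large, in this order. Time is divided into blocks, each of which starts afresh and lasts $B$ rounds unless it is ended earlier.

*Warm-up Phase*: Make two passes, in each of which every user plays every arm $L$ times. Let $\hat\theta_i\in\Theta$ minimize the largest deviation from the empirical means of user $i$ in the first pass. End the block if a second-pass mean differs from its prediction by more than $2\tau$.

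Otherwise solve (2) and (3) at $\hat\theta$, and set
$$w=(1+\epsilon)w^\star+x_0w^\circ,\qquad x_i=x_i(w),\qquad H_i=H_i(w).$$
The subspaces $F_i$, gaps $\hat\Delta_{i,u}$ and optimal arms $\hat u_i$ are those of $\hat\theta$. Let $\bar u$ be the projection of $u$ onto $F_i^\perp$, and $\bar H_i$ the compression of $H_i$ to that subspace. For each arm $u\notin F_i$, define
$$\nu_{i,u}=2x_i\bar H_i^{-1}\bar u,\tag{5}$$
and start a statistic $W_{i,u}$ at $0$.

*Monitoring Phase*: In each round, *probe* at most one suboptimal pair, choosing $(j,v)$ with probability $w_{j,v}/(2h)$. A probed user $j$ plays $v$, and every other user $i$ plays $\hat u_i$. With $\nu=\nu_{i,u}$, update $W_{i,u}\leftarrow\max(0,W_{i,u}+Z_{i,u})$, where
$$Z_{i,u}=\langle\nu,v\rangle\big(y_{(j,i)}-\langle v,\hat\theta_i\rangle\big)-\frac{\langle\nu,v\rangle^2}{2}-\frac{x_i\hat\Delta_{i,u}-\nu^\top H_i\nu/4}{h}.$$
The first two terms are omitted unless a pair $(j,v)$ with $j\in\mathcal N_i$ was probed.

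A monitoring round without a probe is *idle*. After each *frame* of $L$ idle rounds, end the block if some average of $y_{(j,i)}$ over the frame differs from $\langle\hat u_j,\hat\theta_i\rangle$ by more than $2\tau$.

*Checking Phase*: When $W_{i,u}\ge x_i$, reset it to $0$ and pause the monitoring. User $i$ plays $u$ until the running sum of $y_{(i,i)}-\langle\hat u_i,\hat\theta_i\rangle$ drops below $-b$, and monitoring then resumes. If this does not happen within $L$ rounds, end the block. The other users keep their estimated optimal arms, and simultaneous alarms are checked in turn.

Call a change of user $i$ *easy* if $\theta_i$ was constant during the preceding $B$ rounds, and the change either preserves her optimal arm or moves that arm's reward by at least $\Delta$. All other changes are *hard*.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $T\ge2$ and $h\ge CN$. Against any adversary that makes at most $S$ changes, at most $S_0$ of them hard, the algorithm achieves*
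$$R(T)\le\frac1{2h}\,\mathbb E\sum_{t\le T}\Big[(1+\epsilon)\rho(\theta(t))+Cm(\theta(t))+\epsilon\Big]+(1+\epsilon)hS_0+C(S+1)N^{12}\log^2T.$$

No spacing between changes is required, since one can always take $S_0=S$. The proof is in Appendix B.

## 5 Asymptotic Optimality

**Theorem 3.** *Under the assumptions of Theorem 1, with $\rho_+=\rho+Cm$,*
$$(1-\epsilon)\sqrt{2\rho_-ST}\ \le\ R^\star(\theta,S,T)\ \le\ (1+\epsilon)\sqrt{2\rho_+ST}.$$
*The two sides are always within a factor $C\sqrt\Lambda$. Along any sequence of networks and instances with $\rho/(m\Lambda)\to\infty$, $S\to\infty$ and $T/(S(N\log T)^{33})\to\infty$,*
$$R^\star(\theta,S,T)=(1+o(1))\sqrt{2\rho(\theta)ST}.$$

*Proof.* Run the algorithm with $h=\sqrt{\rho_+T/(2S)}$. By (1), $h\ge CN$ and $B\le CN^{5.5}\log T\sqrt{T/S}\le\ell$.

Each excursion contains at most one hard change. This is clear if $\theta_i$ and its replacement $\lambda$ have the same optimal arm. If their optimal arms are $u\ne v$, then $\langle\lambda-\theta_i,v-u\rangle\ge2\Delta$. So either the first change moves the reward of $u$ by at least $\Delta$, or the second does so for $v$.

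At most $S\ell$ rounds are spent away from $\theta$. They contribute at most $CNS\ell\le\epsilon T$ to the sum in Theorem 2. Since $m\ge\Delta/2$, the additive $\epsilon$ terms can be absorbed into $Cm$, and
$$R(T)\le(1+\epsilon)\Big(\frac{\rho_+T}{2h}+hS\Big)+CSN^{12}\log^2T.$$
The bracket equals $\sqrt{2\rho_+ST}$, and by (1) the last term is at most $\epsilon$ times this. The lower bound is Theorem 1.

Finally, $\rho_+\le C\rho$ and $\rho_-\ge\rho/(C\Lambda)$. If $\rho/(m\Lambda)\to\infty$, then $\rho_\pm/\rho\to1$ for each fixed $\epsilon$. ∎

**Corollary 1.** *Let $d\ge2$, let $\vartheta$ be separated, and assume (1).*

*(i) For $\theta=(\vartheta,\dots,\vartheta)$, we have $m=(d-1)\chi_f$ and $\rho=(d-1)\chi_e$.*

*(ii) If all degrees lie in $[D/10,D]$ and $D\ge C$, then for this $\theta$,*
$$R^\star(\theta,S,T)=(1\pm\epsilon)\sqrt{2(d-1)\chi_eST}.$$
*Every $D$-regular graph has $\chi_e=N\,\dfrac{1+\log(D+1)}{D+1}$.*

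*(iii) On every graph, the minimax regret over all sequences in $\Theta^N$ with at most $S$ changes lies between*
$$\frac1C\sqrt{\frac{\chi_eST}{\log\log(17+D)}}\qquad\text{and}\qquad C\sqrt{\chi_eST}.$$
*This holds for both adaptive and fixed sequences.*

The constant in (ii) depends on neither the gaps nor the number of arms. It is also the same for all $D$-regular graphs on $N$ nodes, whatever their domination numbers.

## 6 Discussion

When preferences change, the value of a social network is measured by $\chi_e$, and at a given instance by the program (3). Several questions remain. On general graphs our bounds differ by $\sqrt{\log\log D}$. The exact constant is proved for adaptively timed changes, and only within a factor $2$ for fixed sequences. The algorithm needs $\Delta$, and tuning $h$ uses $S$ and $\rho_+$. Finally, restarting only near a detected change might relax condition (1) considerably.

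## References

- N. Alon and J. Spencer. *The Probabilistic Method*. Wiley.
- P. Auer, P. Gajane and R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec (2022). Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*.
- S. Buccapatnam, A. Eryilmaz and N. Shroff (2014). Stochastic bandits with side observations on networks. *SIGMETRICS*.
- H. P. Chan (2017). Optimal sequential detection in multi-stream data. *Ann. Statist.*
- A. Garivier and E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- A. Gerogiannis, Y.-H. Huang, S. Bose and V. Veeravalli (2026). Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782.
- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
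- T. Lattimore and C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- F. Liu, J. Lee and N. Shroff (2018). A change-detection based framework for piecewise-stationary multi-armed bandit problem. *AAAI*.
- G. Lorden (1970). On excess over the boundary. *Ann. Math. Statist.*
- G. Lorden (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.*
- S. Lu, Y. Hu and L. Zhang (2021). Stochastic bandits with graph feedback in non-stationary environments. *AAAI*.
- S. Mannor and O. Shamir (2011). From bandits to experts: On the value of side-observations. *NeurIPS*.
- E. S. Page (1954). Continuous inspection schemes. *Biometrika*.
- R. Raz (1998). A parallel repetition theorem. *SIAM J. Comput.*
- D. Russo and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- R. Singh, F. Liu, X. Liu and N. Shroff (2020). Contextual bandits with side-observations. arXiv:2006.03951.
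- A. Soni, P. Ju, A. Eryilmaz and N. Shroff (2026). An LP-based sampling policy for multi-armed bandits with side-observations and stochastic availability. arXiv:2603.26647.
- C.-Y. Wei and H. Luo (2021). Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.
- Q. Xu, Y. Mei and G. Moustakides (2021). Optimum multi-stream sequential change-point detection with sampling control. *IEEE Trans. Inf. Theory*.

# Appendix

## A Auxiliary Results used in Proof of Theorem 1

**Lemma 2.** *Let $r_i\ge1$ and $x=x_i(w)>0$. Then $\bar H_i$ is invertible, and for $u\notin F_i$ the vector $\nu=2x\bar H_i^{-1}\bar u$ satisfies:*

*(a) $\nu^\top H_i\mu=2x\langle u,\mu\rangle$ for all $\mu\perp F_i$.*

*(b) $|\langle\nu,v\rangle|\le2\sqrt{\Delta_{i,u}\Delta_{i,v}}$ for all arms $v$, and $\nu^\top H_i\nu\le4x\Delta_{i,u}$. For at least one $u$, we have $\langle\nu,u\rangle=2\Delta_{i,u}$.*

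*Moreover,*
$$r_ix\le\sum_{j\in\mathcal N_i}\sum_vw_{j,v}\Delta_{i,v}.\tag{6}$$

*Proof.* The arms span $\mathbb R^d$, so a nonzero vector in the kernel of $\bar H_i$ would force $x=0$. Minimizing over $\mu$ in the definition of $x_i$ gives
$$x=\min_{u\notin F_i}\frac{\Delta_{i,u}}{\bar u^\top\bar H_i^{-1}\bar u}.$$
Thus $\bar v^\top\bar H_i^{-1}\bar v\le\Delta_{i,v}/x$ for all $v$, with equality at the minimizer. Part (a) is immediate. Part (b) follows from Cauchy–Schwarz and from (a) with $\mu=\nu$. For (6), expand $r_i=\operatorname{tr}(\bar H_i^{-1}\bar H_i)$. ∎

**Lemma 3.** *We have $m\le\rho\le Nd$, and $m>0$ implies $m\ge\Delta/2$.*

*Proof.* Apply Lemma 1 to the vectors $\bar v/\sqrt{\Delta_{i,v}}$ with $v\notin F_i$. The weights
$$w_{i,v}=r_i\pi_v/\Delta_{i,v}\tag{7}$$
cost $r_i$ and give user $i$ level at least $1$. For each $i$, add $e^{-x_i(w^\star)}$ times these weights to $w^\star$. Since $x+e^{-x}\ge1$, the result is feasible for (2), and it costs $\rho$.

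Taking $w=0$ shows that $\rho\le Nd$. If $m>0$, then some $r_i\ge1$, and (6) gives $1\le2\sum w^\circ_{j,v}\le2m/\Delta$. ∎

**Lemma 4.** *If $\theta$ is separated, $m>0$ and $h\ge CN$, then every algorithm satisfies (4). With unconditional exposure, (4) holds with $\rho_-/4$ in place of $\rho_-$.*

*Proof.* For each suboptimal pair, let $w_{j,v}$ be $2h/n$ times its expected number of plays through round $\zeta$. Then $R_\zeta=n\operatorname{cost}(w)/(2h)$.

Since $\rho_-\le\rho$, the claim is clear if $\operatorname{cost}(w)\ge\rho$ or $\epsilon hq\ge n\rho/(2h)$. Assume that neither holds. As $\rho\le Nd$ and $n\le Ch$, a large enough constant in $h\ge CN$ ensures that
$$q\le\epsilon,\qquad \mathbb E[\text{number of suboptimal plays through }\zeta]\le\epsilon n.\tag{8}$$
The choice of $J$ also gives $h\le\epsilon\Delta n$. It suffices to prove that $\operatorname{cost}(w)\ge(1-O(\epsilon))\rho_-$.

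*Step 1: the alternative.* Fix $i$ with $r_i\ge1$, and any $w'\ge w$ with $x:=x_i(w')>0$. Apply Lemma 2 to $w'$, and take $u,\nu$ with $\langle\nu,u\rangle=2g$, where $g:=\Delta_{i,u}\in[\Delta,2/5]$.

Let $\lambda=\theta_i+\nu$. Its rewards lie in $[-1,1]$. Under $\lambda$, arm $u$ leads any other arm $v$ by at least
$$g+\Delta_{i,v}-2\sqrt{g\Delta_{i,v}}=\frac{(g-\Delta_{i,v})^2}{(\sqrt g+\sqrt{\Delta_{i,v}})^2}\ge\Delta .$$
Hence $\lambda\in\Theta$, and under $\lambda$ each play of $u_i^\star$ by user $i$ costs $g$.

Let $\mathcal K$ be the sum of $\langle\nu,U_j(t)\rangle^2/2$ over $j\in\mathcal N_i$ and $t\le\zeta$. Optimal plays contribute nothing, because $\nu\perp F_i$. Therefore
$$\mathbb E\mathcal K=\frac{n}{4h}\nu^\top H_i(w)\nu\le\frac{nxg}{h}.\tag{9}$$

*Step 2: every level is bounded below.* Let $A$ be the event that $\zeta=n$ and user $i$ plays $u_i^\star$ at least $n/2$ times. By (8), $\mathbb P(A)\ge1-3\epsilon$.

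Let $\mathbb Q$ be the law when user $i$ switches to $\lambda$ at time $0$. That time is not exposed, since $q<1$. Hence $\mathbb Q(A)\le2h/(gn)\le2\epsilon$. The divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ up to time $\zeta$ equals $\mathbb E\mathcal K$, so Pinsker's inequality gives $\mathbb E\mathcal K\ge1$. By (9), $x\ge h/n$.

Take $w'=w+\delta w^\circ$ and let $\delta\downarrow0$. Upper semicontinuity gives $x_i(w)\ge h/n$ for every $i$, and so
$$\operatorname{cost}(w)\ge m/C.\tag{10}$$
From now on we take $w'=w$.

*Step 3: the actions carry little information.* Cut the slot into $J$ *cells* of $n_0$ rounds. Let $Y$ record whether $\zeta=n$, and how often each suboptimal pair was played in each cell through round $\zeta$.

A nonnegative integer variable with mean $a$ has entropy at most $a\log(e(1+1/a))$. There are at most $NKJ$ counts, and their total mean lies between $m/C$ and $C\operatorname{cost}(w)$. By concavity, (10) and $m\ge\Delta/2$,
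$$\operatorname{Ent}(Y)\le C\operatorname{cost}(w)\log(16+N/m).$$

Draw the noise of the slot in advance. For user $i$, let $\omega_i$ be an array with one entry for each cell, neighbor, arm and repetition number within the cell. These arrays are independent. Writing $I_i$ for the mutual information between $\omega_i$ and $Y$, we obtain
$$\sum_iI_i\le\operatorname{Ent}(Y)\le C\operatorname{cost}(w)\,e^{\Lambda}.\tag{11}$$

*Step 4: a low level requires information.* We claim that
$$I_i\ge C^{-1}\exp\big(-(1+12\epsilon)x_i(w)\big).\tag{12}$$
Put $k=(1+10\epsilon)x$ and $\beta=(1+\epsilon)k+\epsilon^{-2}$. It suffices to rule out $I_i\le2\epsilon^2e^{-\beta}$, so suppose that this holds.

Group consecutive cells into *windows*. A window closes with the first cell at whose end the part of $\mathcal K$ collected in that window exceeds $k$. Cells that do not close a window are *quiet*. Windows start at stopping times. There are at most $1+\mathcal K/k$ windows, and at most $\mathcal K/k$ cells are not quiet.

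Let $f_c$ be the fraction of rounds of cell $c$ in which user $i$ plays $u_i^\star$, multiplied by the indicator that $\zeta=n$ and $c$ is quiet. This is a function of $Y$. With $z=\mathbb E\mathcal K/k$, (8) gives
$$\sum_c\mathbb Ef_c\ge(1-2\epsilon)J-z.\tag{13}$$

Let $M_c$ be the likelihood ratio of $\lambda$ against $\theta_i$ for the observations from the start of the window of $c$ to the end of $c$. Switching to $\lambda$ at a window start that precedes $\zeta$ causes conditional expected regret at most $h$ in the rest of the slot. Count only the plays of $u_i^\star$ in the quiet cells of that window, change measure at the end of each such cell, and sum over windows. This yields
$$h(1+z)\ge gn_0\sum_c\mathbb E[f_cM_c].\tag{14}$$

We now compare $\mathbb E[f_cM_c]$ with $\mathbb Ef_c$. Fix a value $y$ of $Y$ with $f_c(y)>0$. It determines which entries of $\omega_i$ enter $M_c$, so on $\{Y=y\}$ we have $M_c=M_{c,y}(\omega_i)$.

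Under the unconditional law of $\omega_i$, the variable $M_{c,y}$ is a Gaussian likelihood ratio with divergence $k'\le k$. Under the tilted law, its logarithm has mean $k'$ and variance $2k'$. Since $k'+\sqrt{2k'/\epsilon}\le\beta$, Chebyshev's inequality shows that $\tilde M=\min(M_{c,y},e^\beta)$ has mean at least $1-\epsilon$. Its second moment is at most $e^\beta$.

Let $\alpha=2\epsilon e^{-\beta}$, and let $D_y$ be the divergence of the conditional law of $\omega_i$ given $Y=y$ from its unconditional law. Use the Donsker–Varadhan inequality, followed by $\log\mathbb Ee^{-X}\le-\mathbb EX+\mathbb EX^2/2$ for $X\ge0$:
$$\alpha f_c(y)\,\mathbb E[\tilde M\mid Y=y]\ \ge\ -\log\mathbb Ee^{-\alpha f_c(y)\tilde M}-D_y\ \ge\ \alpha(1-2\epsilon)f_c(y)-D_y.$$
The average of $D_y$ is $I_i\le\epsilon\alpha$. Hence $\mathbb E[f_cM_c]\ge\mathbb Ef_c-3\epsilon$.

Combining this with (13) and (14) gives
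$$z(h+gn_0)\ge(1-5\epsilon)gn-h\ge(1-6\epsilon)gn.$$
Now $gn_0\le\epsilon h$, and $z\le nxg/(hk)$ by (9). Thus $(1+\epsilon)x\ge(1-6\epsilon)k$, which is false for $\epsilon<1/20$. This proves (12).

*Step 5: comparison with (3).* Evaluate (3) at $(1+12\epsilon)w+(\Lambda+C')w^\circ$. By superadditivity, (11) and (12), the penalty term is at most $Ce^{-C'}\operatorname{cost}(w)$. For a large constant $C'$, therefore,
$$\rho\le(1+13\epsilon)\operatorname{cost}(w)+(\Lambda+C')m.$$
Together with (10) and $\Lambda\ge1$, this proves the first claim.

*Unconditional exposure.* Now $\zeta$ is deterministic, so (8) forces $\zeta=n$. The earlier history is additional randomness, independent of the arrays. Only Step 4 changes, because window starts must be deterministic.

Use consecutive windows of $p=\lceil2h/(gn_0)\rceil$ cells. Call a cell quiet if the part of $\mathcal K$ collected in its window through that cell is at most $k$. There are at most $1+gn/(2h)$ windows, and at most $p\mathcal K/k$ cells are not quiet. If $I_i\le2\epsilon^2e^{-\beta}$, the same computation gives
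$$h+gn/2\ge(1-5\epsilon)gn-gn_0pz,$$
and hence $x\ge(1/4-O(\epsilon))k$. Taking $k=(4+O(\epsilon))x$ large enough to contradict this, we obtain (12) with $4+O(\epsilon)$ in place of $1+12\epsilon$. Step 5 completes the proof. ∎

## B Proof of Theorem 2

We may assume $T\ge N$, since $R(T)\le2NT$. In every block, Lemma 3 gives $\sum w_{j,v}\le CN$, so the probing probabilities are valid. Also $x_i\ge x_0$. By Lemma 2, $|\langle\nu_{i,u},v\rangle|\le4$, and the fraction subtracted last in $Z_{i,u}$ is nonnegative.

**Lemma 5** (Drift is proportional to regret). *Suppose that the current coefficient $\theta_i=\hat\theta_i+\mu$ satisfies*
$$|\langle\mu,\hat u_j\rangle|\le3\tau\quad\text{for all }j\in\mathcal N_i.\tag{15}$$
*Then, for every $u\notin F_i$,*
$$\Big|\frac h{x_i}\,\mathbb EZ_{i,u}-\langle\theta_i,u-\hat u_i\rangle\Big|\le CN\tau .$$

*Proof.* By the definition of $Z_{i,u}$,
$$\mathbb EZ_{i,u}=\frac{\nu^\top H_i\mu}{2h}-\frac{x_i\hat\Delta_{i,u}}h.$$
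Let $\mu_F$ be the projection of $\mu$ onto $F_i$. Since $\mathcal U$ has finitely many subsets, (15) implies $\|\mu_F\|\le C\tau$. By Lemma 2(a),
$$\nu^\top H_i\mu=2x_i\langle u,\mu-\mu_F\rangle+\nu^\top H_i\mu_F,$$
and the last term is at most $CN\tau$ in absolute value. Finally, $\langle u,\mu\rangle-\hat\Delta_{i,u}=\langle\theta_i,u-\hat u_i\rangle+\langle\mu,\hat u_i\rangle$. ∎

A round after the warm-up is *clean* if nothing has changed since the block began and $\hat\theta$ predicts all mean rewards within $\tau$.

**Lemma 6.** *The expected regret in clean rounds is at most*
$$\frac1{2h}\mathbb E\sum_t\big[(1+O(\epsilon))\rho(\theta(t))+Cm(\theta(t))+\epsilon\big].$$

*Proof.* In a clean round, $\theta$ and $\hat\theta$ have the same optimal arms, and their gaps agree within a factor $1\pm\epsilon$. Rescaling weights shows that their values of $m$ and $\rho$ agree within a factor $1\pm O(\epsilon)$. Probes therefore cost at most $[(1+O(\epsilon))\rho+Cm]/(2h)$ per monitoring round.

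To count alarms, fix $(i,u)$ and let $\phi(W)=e^W-W-1\ge0$, the classical run-length function of the Brownian CUSUM. In a clean monitoring round,
$$\mathbb Ee^{Z}\le1+\sum_{j\in\mathcal N_i}\sum_v\frac{w_{j,v}}{2h}\big(e^{\langle\nu,v\rangle\langle\mu,v\rangle}-1\big)\le1+\frac{CN\tau}h.$$
Also $-\mathbb EZ\le3x_i/h$ by Lemma 5. Truncation at zero cannot increase $\phi$, so the expected increase of $\phi(W)$ is at most
$$e^W(\mathbb Ee^Z-1)-\mathbb EZ\le\frac{CN\tau e^{x_i}+3x_i}h.$$
Each reset lowers $\phi$ by at least $\phi(x_i)\ge e^{x_i}/2$. The clean rounds of a block form an initial segment, ended by a stopping time. The expected number of alarms in them is thus at most $(6x_ie^{-x_i}+CN\tau)/h$ times the expected number of clean monitoring rounds.

While the block is clean, the running sum of a check has drift at most $-\Delta/2$. The expected cost of a check is therefore bounded in terms of $b$ and $\Delta$ alone.

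Finally, $x_i\ge(1+\epsilon)x_i(w^\star)+x_0$ and $xe^{-x}\le(2/\epsilon)e^{-x/(1+\epsilon)}$. Hence
$$\sum_{i:\,r_i\ge1}x_ie^{-x_i}\le\frac2\epsilon\, e^{-x_0/2}\rho(\hat\theta).$$
Choosing $x_0$ and then $C_1$ large makes checks cost at most $(\epsilon\rho+\epsilon)/(2h)$ per monitoring round. ∎

A *stretch* of user $i$ is a maximal interval within one block on which $\theta_i$ is constant.

**Lemma 7.** *If (15) holds on a stretch, then the expected regret of user $i$ in its idle rounds is at most $(1+O(\epsilon))h$, conditionally on the history before its first monitoring round.*

*Proof.* We may suppose that $\theta_i$ persists, since ending the stretch only removes regret. Let $u$ be her optimal arm and $g=\langle\theta_i,u-\hat u_i\rangle$. If $g=0$, there is nothing to prove. Otherwise $g\ge\Delta$. Moreover $u\notin F_i$, because $u\in F_i$ and (15) would give $g\le C\tau-\Delta<0$.

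The increments $Z=Z_{i,u}$ are i.i.d. over monitoring rounds. Lemma 5 gives $\mathbb EZ\ge(1-\epsilon)x_ig/h$. Since $|\langle\mu,v\rangle|\le2$ and $|\langle\nu,v\rangle|\le4$,
$$\mathbb E(Z^+)^2\le\frac{17\,\nu^\top H_i\nu}{2h}\le\frac{68x_i}h.$$
Lorden's (1970) inequality states that a random walk with i.i.d. increments of positive mean overshoots any nonnegative level by at most $\mathbb E(Z^+)^2/\mathbb EZ$ in expectation. Here this is at most $136/\Delta\le\epsilon x_i$, for $x_0$ large.

From any starting value, $W_{i,u}$ dominates this walk until the next alarm. By Wald's identity, that alarm takes at most $(1+O(\epsilon))h/g$ monitoring rounds in expectation.

The ensuing check has drift at least $\Delta/2$. It drops below $-b$ with probability at most $e^{-\Delta b}=\epsilon$, and otherwise ends the block. So at most $1/(1-\epsilon)$ alarms are needed in expectation. Each idle round costs $g$, which proves the claim. ∎

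*Proof of Theorem 2.* Consider the event that:

- every average of $L$ noise variables used in a pass, a frame or a full-length check is at most $\tau/2$ in absolute value;
- no block contains more than $CNB/h$ probes.

There are at most $CN^2T$ such averages. For $C_2$ large, Gaussian and binomial tail bounds show that the event fails with probability at most $1/T$. Failure contributes at most $2N$ to the regret, so we restrict attention to the event.

If $\theta_i$ is constant during a first pass, then $\hat\theta_i$ predicts its rewards within $\tau$. A block without changes is therefore clean after the warm-up, and is never ended early. Consequently there are at most $T/B+S+1$ blocks. We bound four contributions.

*Warm-ups.* Each costs at most $4KNL$. Their total is at most $\epsilon T/(2h)+4KNL(S+1)$.

*Clean rounds.* These are covered by Lemma 6.

*Probes and checks in blocks with a change.* Such a block has at most $CN^2L$ probes. Alarms occur only at probes, so each probe leads to at most $NKL$ checking rounds. A round costs at most $2N$. The total is at most $CSN^4L^2\le CSN^{12}\log^2T$.

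*Idle rounds.* A stretch that starts with its block has no idle regret: if it contains an idle round, it covers the warm-up, and $\hat u_i$ is optimal. Every other stretch starts with a change. If (15) fails on it, the first complete frame inside it ends the block, and its idle regret is at most $4L$. If (15) holds and the change is hard, Lemma 7 applies. These stretches contribute at most $(1+O(\epsilon))hS_0$.

It remains to consider an easy change for which (15) holds. If it occurs after the first pass, then $\hat u_i$ is the old optimal arm. By (15), its reward has moved by at most $4\tau<\Delta$, so the definition of an easy change implies that it is still optimal. If the change occurs during the first pass, then a stretch with idle rounds covers a successful second pass. In that case $\hat\theta_i$ predicts the new rewards within $3\tau$, and $\hat u_i$ is again optimal. Neither case has idle regret.

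Adding the four contributions proves the theorem. ∎

## C Proof of Corollary 1

(i) Here all the $F_i$ coincide, $r_i=d-1$, and the gaps do not depend on the user. Given $w$, put $y_j=\sum_vw_{j,v}\Delta_{j,v}/(d-1)$. Then (6) gives $x_i(w)\le y(\mathcal N_i)$. Conversely, given $y$, let each user $j$ use $y_j$ times the weights (7). This costs $(d-1)\sum_jy_j$ and gives $x_i\ge y(\mathcal N_i)$. Both identities follow.

(ii) Let $s=\sum_jy_j$. Since $\sum_iy(\mathcal N_i)\le(D+1)s$, Jensen's inequality gives
$$\chi_e\ge\min_{s\ge0}\big(s+Ne^{-(D+1)s/N}\big)=N\,\frac{1+\log(D+1)}{D+1}.$$
On a regular graph, constant $y$ attains this value. The degree assumption gives $N/(D+1)\le\chi_f\le10N/D$. Thus $\rho/(m\Lambda)$ is at least a constant multiple of $\log D/\log\log(17+D)$, and Theorem 3 applies.

(iii) For the lower bound, apply Theorem 1 to the instance in (i), with $\lfloor S/2\rfloor$ excursions. Use $\rho_-\ge\rho/(C\Lambda)$ and $N/m\le D+1$.

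For the upper bound, let $\pi$ be the distribution of Lemma 1 for $\mathcal U$, and let $y$ attain $\chi_e$. For any $\theta\in\Theta^N$, put $w_{j,v}=dy_j\pi_v/\Delta$ on the suboptimal pairs. The omitted optimal arms of the neighbors of $i$ lie in $F_i$, so $x_i(w)\ge y(\mathcal N_i)$. Hence
$$m(\theta)\le\rho(\theta)\le\frac{2d}{\Delta}\chi_e.$$
Theorem 2 with $S_0=S$ and $h=\sqrt{\chi_eT/S}$ completes the proof. ∎
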